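\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}[2]{\lVert #1-#2\rVert}

\title{A Simpler Approximation Algorithm for the\\ Geometric Transportation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R$ and $B$ be sets of red and blue points in $\reals^d$, with $n$ points in total and $d$ fixed. The red points hold integer supplies, which must be shipped to meet integer demands at the blue points at minimum total $L_p$ cost. Agarwal, Fox, Panigrahi, Varadarajan, and Xiao showed that, for arbitrary supplies and arbitrary spread, a transportation map whose expected cost is $O(\log^2(1/\eps))$ times the optimum can be found in $O(n^{1+\eps})$ expected time. We give a short proof of this theorem, with the better factor $O(\log(1/\eps))$. The algorithm is a single recursion on random grids. The resolution of each grid is set by the number of points that are not extremely close to the coordinatewise median, and with this rule large spread needs no separate treatment. The only outside tools are balanced search trees and an exact solver for small instances.
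\end{abstract}

\section{Introduction}

Let $R,B\subset\reals^d$ be sets of \emph{red} and \emph{blue} points, where $d$ is fixed and $n=|R|+|B|$. Each point $p$ has a positive integer weight $\lambda(p)$, its \emph{supply} if it is red and its \emph{demand} if it is blue, and the two colors have the same total weight. A \emph{transportation map} is a function $\tau:R\times B\to\nats$ whose row sums are the supplies and whose column sums are the demands. Its cost, in a given $L_p$ norm, is
\[
  \cost(\tau)=\sum_{(r,b)\in R\times B}\tau(r,b)\dist{r}{b}.
\]
The \emph{transportation problem} asks for a map $\tau^*$ of least cost. We are interested in running times that depend neither on the weights nor on the \emph{spread}, the largest interpoint distance divided by the smallest.

Orlin's minimum cost flow algorithm~\cite{Orlin} finds an optimal transportation map on $k$ points in $O(k^3\log k)$ time, whatever the weights and distances. For unit weights, Agarwal and Varadarajan~\cite{AV} obtained an expected $O(\log(1/\eps))$-approximation in $O(n^{1+\eps})$ expected time, and Indyk~\cite{Indyk} estimated the optimal cost in the plane within a constant factor in near-linear time. Agarwal, Fox, Panigrahi, Varadarajan, and Xiao~\cite{AFPVX} extended the first of these results to arbitrary weights. Their ratio is $O(\log(1/\eps))$ for polynomial spread, and their main theorem \cite[Theorem~2]{AFPVX} gives $O(\log^2(1/\eps))$ for all instances. Its proof nests one recursion inside another, deforms an optimal map by exchange arguments at every level, and relies on dynamic range searching. Later, Agarwal, Raghvendra, Shirzadian, and Yao~\cite{ARSY} gave a greedy $O(\log\log n)$-approximation in near-linear time, again for polynomial spread.

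Near-linear approximation schemes are now known as well. Khesin, Nikolov, and Paramonov~\cite{KNP} obtained one for polynomial spread from Sherman's preconditioning framework~\cite{Sherman}. Fox and Lu removed first the dependence on the spread~\cite{FL20} and then the randomness~\cite{FL23}. Fox~\cite{Fox} gave a simpler scheme for the underlying flow problem in graphs, built on Thorup--Zwick distance oracles and Zuzic's boosting theorem~\cite{Zuzic}. These schemes achieve a better ratio than ours, and they provide a second route to the theorem of~\cite{AFPVX}. That route passes through a spanner, a spread-independent preconditioner, an iterative solver, and a conversion of flows into maps.

\paragraph{Our results.}
We prove that for any constant $0<\eps\le 1/2$, a transportation map of expected cost $O(\log(1/\eps))\cost(\tau^*)$ can be computed in $O(n^{1+\eps})$ expected time, for arbitrary weights and spread (Theorem~\ref{thm:main}). This contains Theorems~1 and~2 of~\cite{AFPVX} and saves a factor of $\log(1/\eps)$ in the second. (The reduction to minimum cost flow and the exact planar algorithm of that paper are independent results, which we do not treat.) With another choice of its parameter, the same algorithm is an expected $O(\log\log n)$-approximation that runs in $O(n\log^3 n)$ expected time.

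Most of the ingredients are borrowed. Recursing on random grids that keep clear of small moats around the points, and solving the small instances exactly, is the method of~\cite{AV,AFPVX}. Bounding the cost by a sum of small transportation costs, one per node of a hierarchy, follows Indyk~\cite{Indyk}; see also the sibling-linked trees of Li~\cite{Li} and the bottom-up algorithm of~\cite{ARSY}. Letting one child inherit the sorted points of its parent is a standard device~\cite{CK,FL20}.

What appears to be new is the choice of grid. A subproblem with $m$ points is usually cut into about $m^{1/3}$ cells. When the spread is large, nearly all of the points may sit in one tiny cluster for a long stretch of the recursion, and these grids then become too expensive to handle exactly. We count only the \emph{outliers}, the points outside a tiny cube around the coordinatewise median. A single moat protects all other points, so the cost analysis is unaffected. Moreover, a point is an outlier only $O(\log^2 n)$ times, however deep the recursion is (Lemma~\ref{lem:outliers}). This one bound pays both for the exact solutions and for the partitioning, and so replaces both the second recursion and the range searching of~\cite{AFPVX}.

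\section{A Near-Linear Approximation for Arbitrary Spread}

We describe the algorithm, then bound its cost, and finally bound its running time. We work on a real RAM that can draw uniform random reals. All $L_p$ norms on $\reals^d$ agree within a factor of $d$, so from now on $\lVert\cdot\rVert$ is the $L_\infty$ norm.

It is convenient to give weights a sign. Let $P=R\cup B$, put $\sigma(r)=\lambda(r)$ for $r\in R$ and $\sigma(b)=-\lambda(b)$ for $b\in B$, and write $\sigma(X)=\sum_{p\in X}\sigma(p)$. Conversely, any finite set of \emph{terminals}, placed in $\reals^d$ with signed integer weights that sum to zero, is a transportation instance: the positive terminals are red and the negative ones are blue.

\begin{observation}\label{obs:shortcut}
Let $f$ be a nonnegative integer flow on the ordered pairs of terminals, such that the net outflow of each terminal is its signed weight. Then the optimal transportation cost is at most $\sum_{u,v}f(u,v)\dist{u}{v}$.
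\end{observation}
\begin{proof}
Decompose $f$ into cycles and red-to-blue paths. Drop the cycles and replace each path by a direct shipment. By the triangle inequality, the cost does not grow.
\end{proof}

If a red and a blue point coincide, we ship as much as possible between them and discard any exhausted point. By Observation~\ref{obs:shortcut} this does not raise the optimum, so we may assume that the points of $P$ are distinct. We also assume $n\ge 4d$, as smaller instances can be solved exactly.

\subsection{A high-level description}

Set $a=3d+2$ and fix an integer parameter $s$ with $4d\le s\le n$. The algorithm builds a tree of subsets of $P$ from the top down, and then matches supply to demand from the bottom up.

\paragraph{The tree.}
For nonempty $X\subseteq P$, let $\ell_X$ be the diameter of $X$. The \emph{center} $z_X$ is a coordinatewise median of $X$: in each coordinate, at least half of the points of $X$ are at or below $z_X$, and at least half are at or above it. The center lies in the bounding box of $X$.

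The root of the tree is $P$, and the leaves are the singletons. A node $X$ with at least two points is split as follows.
\begin{enumerate}
\item Find the set of \emph{outliers}
\[
  Y_X=\{p\in X:\dist{p}{z_X}>\ell_X/n^a\}.
\]
\item Let $g_X$ be the least integer with $g_X\ge s$ and $g_X^{3d}>|Y_X|$; note that $g_X\le n$. Put
\[
  \Delta_X=\ell_X/g_X\qquad\text{and}\qquad \eta_X=\ell_X/g_X^{a}.
\]
The \emph{moats} are the closed $L_\infty$ balls of radius $\eta_X$ around the points of $Y_X\cup\{z_X\}$.
\item Draw an axis-parallel grid of cell side $\Delta_X$ with a vertex at $z_X+\xi$, where $\xi$ is uniform in $[0,\Delta_X)^d$. Repeat until the grid is \emph{safe}, meaning that none of its hyperplanes meets a moat.
\item The children of $X$ are its nonempty intersections with the (half-open) cells of the grid.
\end{enumerate}

\begin{lemma}\label{lem:grid}
The following hold when a node $X$ is split.
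\begin{enumerate}[A.]
\item Each draw is safe with probability at least $1/2$.
\item $X$ has between $2$ and $(g_X+1)^d$ children, each of diameter less than $\Delta_X\le\ell_X/2$.
\item All of $X\setminus Y_X$ lies in the cell that contains $z_X$.
\item Points $p,q\in X$ go to different children with probability at most $2d\dist{p}{q}/\Delta_X$, and they never do so if $\dist{p}{q}\le\eta_X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the subscript $X$. There are at most $g^{3d}$ moats, and a draw hits each with probability at most $2d\eta/\Delta=2d/g^{3d+1}$. So it is unsafe with probability at most $2d/g\le1/2$, which is~A. Part~B holds because $X$ has diameter exactly $g\Delta$. Since $\ell/n^a\le\eta$, the moat of $z$ contains $X\setminus Y$, which gives~C.

A single draw separates $p$ and $q$ with probability at most $d\dist{p}{q}/\Delta$, and by~A, conditioning on safety at most doubles this. If $\dist{p}{q}\le\eta$, then one moat contains both points: the moat of $p$ or $q$ if either is an outlier, and the moat of $z$ otherwise. This proves~D.
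\end{proof}

\paragraph{The map.}
Each internal node $X$ has a \emph{local instance}. It has one terminal for every child $C$, placed at $z_C$ with weight $\sigma(C)$, and one more terminal, the \emph{exit}, placed at $z_X$ with weight $-\sigma(X)$. We compute an optimal map $\tau_X$ for this instance by Orlin's algorithm.

View each point $p$ as $\lambda(p)$ \emph{units} of its color. We match red units to blue units, processing children before parents, and keep the following invariant, which is trivial at the leaves:
\begin{quote}
After $X$ is processed, exactly $|\sigma(X)|$ of its units are unmatched. They are all red if $\sigma(X)>0$ and all blue if $\sigma(X)<0$.
\end{quote}
To process $X$, take each pair of children $C,C'$ with $\tau_X(C,C')>0$, and match any $\tau_X(C,C')$ unmatched units of $C$ to as many unmatched units of $C'$. Afterwards, each child retains as many units as $\tau_X$ ships between it and the exit. These amounts sum to $|\sigma(X)|$, and they are nonzero only for children whose weight has the sign of $\sigma(X)$. So the invariant holds at $X$.

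Since $\sigma(P)=0$, every unit is matched in the end. The output $\tau(r,b)$ is the number of units of $r$ matched to units of $b$, and $\tau$ is a transportation map.

\subsection{Cost analysis}

For distinct $p,q\in P$, take the tree path from $\{p\}$ to $\{q\}$ and omit its highest node, the lowest common ancestor. We call the remaining sequence the \emph{route} from $p$ to $q$. It climbs, steps across to a sibling, and descends. Let $D(p,q)$ be the length of the polygonal path through the centers of its nodes. We first show that the algorithm pays no more than $\tau^*$ would pay if it had to use these routes.

\begin{lemma}\label{lem:routes}
For every outcome of the random choices,
\[
  \cost(\tau)\;\le\;\sum_X\cost(\tau_X)\;\le\sum_{(r,b)\in R\times B}\tau^*(r,b)\,D(r,b),
\]
where $X$ ranges over the internal nodes.
\end{lemma}
\begin{proof}
For the first inequality, imagine that the units move, so that once a node is processed its unmatched units sit at its center. At a leaf this requires no movement. When $X$ is processed, a red unit of $C$ that is matched into $C'$ moves from $z_C$ to its partner at $z_{C'}$, and a unit of $C$ that stays unmatched moves from $z_C$ to $z_X$. These moves have total length $\cost(\tau_X)$. Two matched units that start at $r$ and $b$ finish at the same place, so together they travel at least $\dist{r}{b}$. Summing over the matched pairs gives the inequality.

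For the second, send $\tau^*(r,b)$ units of flow along the route from $r$ to $b$, for every pair $(r,b)$. Each step of a route joins two terminals of one local instance: we assign to $X$ the steps between two children of $X$, and the steps between a child and $X$ itself, read as the exit. Let $f_X$ be the flow on the steps assigned to $X$.

For a child $C$ of $X$, the route from $r$ to $b$ has such a step out of $C$ exactly when $r\in C$ and $b\notin C$, and one into $C$ exactly when $b\in C$ and $r\notin C$. Hence the net outflow of $C$ in $f_X$ is
\[
  \sum_{r\in C,\ b\notin C}\tau^*(r,b)-\sum_{r\notin C,\ b\in C}\tau^*(r,b)=\sigma(C).
\]
Net outflows sum to zero, so that of the exit is $-\sigma(X)$. By Observation~\ref{obs:shortcut}, $\cost(\tau_X)$ is at most the cost of $f_X$. The costs of the flows $f_X$ add up to $\sum\tau^*(r,b)D(r,b)$.
\end{proof}

It remains to show that routes are short on average. Two points may stay together for many levels, but few of those levels have any chance of separating them.

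\begin{lemma}\label{lem:stretch}
Let $h=2+a\ln(a\ln n/\ln s)$. For any distinct $p,q\in P$,
\[
  \E[D(p,q)]\le(1+12dh)\dist{p}{q}.
\]
\end{lemma}
\begin{proof}
Let $\delta=\dist{p}{q}$, and let $P=X_0\supset X_1\supset\dots\supset X_T$ be the nodes that contain both points. Write $\Delta_t$ for $\Delta_{X_t}$. A step between a node $X$ and one of its children has length at most $\ell_X$, because both centers lie in the bounding box of $X$. By Lemma~\ref{lem:grid}B, the climb and the descent of the route therefore have length at most $\Delta_T(1+\frac12+\frac14+\cdots)=2\Delta_T$ each. The step between siblings has length at most $\delta+2\Delta_T$. Thus
\begin{equation}\label{eq:route}
  D(p,q)\le\delta+6\Delta_T.
\end{equation}

Call $X_t$ \emph{risky} if $\eta_{X_t}<\delta$, and let $N$ be the number of risky nodes among $X_0,\dots,X_T$. Fix $t$ and condition on all grids at depths less than $t$. These determine whether $X_t$ exists and, if so, determine $X_t$ and $\Delta_t$. By Lemma~\ref{lem:grid}D, the conditional probability that $T=t$ is at most $2d\delta/\Delta_t$ if $X_t$ exists and is risky, and is zero otherwise. Summing over $t$,
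\begin{equation}\label{eq:cut}
  \E[\Delta_T]\le\sum_{t\ge0}2d\delta\,\Pr[X_t\text{ exists and is risky}]=2d\delta\,\E[N].
\end{equation}

We claim that $N\le h$ always. Assume $N\ge2$, and let $y_1>\dots>y_N\ge1$ be the values of $\ell_X/\delta$ at the risky nodes. If $X$ is the $j$th risky node, then $\eta_X<\delta$ says that $y_j<g_X^a$. In particular $y_1<n^a$, and for $j<N$, Lemma~\ref{lem:grid}B gives
\[
  y_{j+1}<y_j/g_X<y_j^{1-1/a}.
\]
The first of these inequalities also gives $y_{N-1}>s\,y_N\ge s$. Therefore
\[
  \ln s<\ln y_{N-1}\le(1-1/a)^{N-2}\ln y_1<e^{-(N-2)/a}\,a\ln n,
\]
which rearranges to $N<h$. The lemma now follows from \eqref{eq:route} and~\eqref{eq:cut}.
\end{proof}

As $\tau^*$ does not depend on the random choices, the two lemmas combine.

\begin{corollary}\label{cor:cost}
$\E[\cost(\tau)]=O\bigl(1+\log(\log n/\log s)\bigr)\cost(\tau^*)$, with a constant that depends only on $d$.
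\end{corollary}

\subsection{An efficient implementation}

The tree may be very deep, so we cannot look at every point of every node. We can, however, look at every outlier.

\begin{lemma}\label{lem:outliers}
For every outcome of the random choices, each point is an outlier of $O(\log^2n)$ nodes, and
\[
  \sum_X g_X^{3d}=O(ns^{3d}+n\log^2n).
\]
\end{lemma}
\begin{proof}
Let $p\in Y_X$. In some coordinate, $p$ differs from the median by more than $\ell_X/n^a$, so at least half of the points of $X$ are farther than $\ell_X/n^a$ from $p$. Let $L=\lceil a\log_2n\rceil$. A node that contains $p$ and lies at least $L$ levels below $X$ has diameter at most $\ell_X/n^a$, and so has at most $|X|/2$ points. Hence, if we list from the top down the nodes of which $p$ is an outlier, their size at least halves every $L$ entries. The list has $O(L\log n)=O(\log^2n)$ entries.

By the minimality of $g_X$, either $g_X=s$ or $(g_X-1)^{3d}\le|Y_X|$, so $g_X^{3d}\le s^{3d}+2^{3d}|Y_X|$. There are fewer than $n$ internal nodes, since each has at least two children. The bound on the sum follows.
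\end{proof}

We now implement the work at a node $X$ in $O(g_X^{3d}\log n)$ expected time, apart from $O(n\log n)$ time overall. Recall that $|Y_X|<g_X^{3d}$.

\paragraph{Building the tree.}
A node waiting to be split keeps its points in $d$ balanced search trees with subtree counts, one sorted by each coordinate. Those of the root take $O(n\log n)$ time to build. The search trees yield $\ell_X$ and $z_X$ in $O(\log n)$ time. The outliers are found by scanning inward from both ends of each search tree, and we delete them from all $d$ search trees in $O(\log n)$ time apiece. We find $g_X$ by counting up from $s$.

All of $X$ is within $g_X\Delta_X$ of $z_X$, so a point is located in the grid by $d$ binary searches among $O(g_X)$ hyperplanes. Testing a draw for safety thus takes $O((|Y_X|+1)\log n)$ time, and the expected number of draws is at most two. By Lemma~\ref{lem:grid}C, the points still in the search trees all belong to the cell of $z_X$. That cell inherits the search trees as they are, and the other $O(g_X^d)$ cells start with empty ones. Finally, we insert each outlier into the search trees of its cell. The split takes $O(g_X^{3d}\log n)$ expected time in all.

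\paragraph{Building the map.}
The weights $\sigma(X)$ are summed from the bottom up. The local instance of $X$ has $O(g_X^d)$ terminals, so Orlin's algorithm solves it in $O(g_X^{3d}\log n)$ time.

The unmatched units of a node are stored as a linked list of entries $(\text{point},\text{amount})$. To carry out a shipment $\tau_X(C,C')$, we repeatedly match as many units as possible between the first entries of the lists of $C$ and $C'$, without exceeding what remains of the shipment, and we remove empty entries. Each such operation takes constant time, and it either exhausts a point or completes the shipment. The former happens at most $n$ times in the whole algorithm, and the latter $O(g_X^{2d})$ times at $X$. The list of $X$ is then the concatenation of what is left of the lists of its children, which takes $O(g_X^d)$ time. The map $\tau$ is reported as a list of its nonzero values.

\medskip
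By Lemma~\ref{lem:outliers}, the expected running time of the algorithm is
\begin{equation}\label{eq:time}
  O\bigl(ns^{3d}\log n+n\log^3n\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $0<\eps\le1/2$. Given a transportation instance on $n$ points of $\reals^d$ under any $L_p$ metric, with arbitrary supplies, demands, and spread, one can compute in $O(n^{1+\eps})$ expected time a transportation map $\tau$ with
\[
  \E[\cost(\tau)]=O(\log(1/\eps))\cost(\tau^*).
\]
The constant in the approximation ratio depends only on $d$.
\end{theorem}
\begin{proof}
Take $s=\max\{4d,\lceil n^{\eps/(4d)}\rceil\}$. Then $s^{3d}=O(n^{3\eps/4})$, so \eqref{eq:time} is $O(n^{1+\eps})$. Also $\log n/\log s\le4d/\eps$, so Corollary~\ref{cor:cost} gives the bound on the cost.
\end{proof}

For $\eps>1/2$, the case $\eps=1/2$ already gives a constant ratio within the allowed time. At the other extreme, we may take $s=4d$ in Corollary~\ref{cor:cost} and~\eqref{eq:time}.

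\begin{corollary}
For the same instances, a transportation map of expected cost $O(\log\log n)\cost(\tau^*)$ can be computed in $O(n\log^3n)$ expected time.
\end{corollary}

{\small
\begin{thebibliography}{99}

\bibitem{AFPVX}
P.~K. Agarwal, K.~Fox, D.~Panigrahi, K.~R. Varadarajan, and A.~Xiao.
Faster algorithms for the geometric transportation problem.
In \emph{Proc. SoCG}, 2017. Theorem numbers refer to the full version, arXiv:1903.08263.

\bibitem{ARSY}
P.~K. Agarwal, S.~Raghvendra, P.~Shirzadian, and K.~Yao.
Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings.
In \emph{Proc. SODA}, 2024. arXiv:2311.02172.

\bibitem{AV}
P.~K. Agarwal and K.~R. Varadarajan.
A near-linear constant-factor approximation for Euclidean bipartite matching?
In \emph{Proc. SoCG}, pages 247--252, 2004.

\bibitem{CK}
P.~B. Callahan and S.~R. Kosaraju.
A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields.
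\emph{J. ACM}, 42(1):67--90, 1995.

\bibitem{Fox}
E.~Fox.
A simple deterministic near-linear time approximation scheme for transshipment with arbitrary positive edge costs.
In \emph{Proc. ESA}, 2024. arXiv:2307.07440.

\bibitem{FL23}
E.~Fox and J.~Lu.
A deterministic near-linear time approximation scheme for geometric transportation.
In \emph{Proc. FOCS}, 2023. arXiv:2211.03891.

\bibitem{FL20}
K.~Fox and J.~Lu.
A near-linear time approximation scheme for geometric transportation with arbitrary supplies and spread.
In \emph{Proc. SoCG}, 2020. arXiv:1907.04426.

\bibitem{Indyk}
P.~Indyk.
A near linear time constant factor approximation for Euclidean bichromatic matching (cost).
In \emph{Proc. SODA}, 2007.

\bibitem{KNP}
A.~B. Khesin, A.~Nikolov, and D.~Paramonov.
Preconditioning for the geometric transportation problem.
In \emph{Proc. SoCG}, 2019. arXiv:1902.08384.

\bibitem{Li}
S.~Li.
On constant factor approximation for earth mover distance over doubling metrics.
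arXiv:1002.4034, 2010.

\bibitem{Orlin}
J.~B. Orlin.
A faster strongly polynomial minimum cost flow algorithm.
\emph{Oper. Res.}, 41(2):338--350, 1993.

\bibitem{Sherman}
J.~Sherman.
Generalized preconditioning and undirected minimum-cost flow.
In \emph{Proc. SODA}, 2017. See also arXiv:1606.07425.

\bibitem{Zuzic}
G.~Zuzic.
A simple boosting framework for transshipment.
In \emph{Proc. ESA}, 2023.

\end{thebibliography}
}

\end{document}
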